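\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}

\title{QR Factorization with Uniformly Independent Columns\\ Characterizes Weak Hilbert Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atcheson showed that, for any norm on $\R^m$, every invertible matrix factors as $\mb A=\mb{QR}$ with $\mb R$ upper triangular and
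$\alpha^{-1}\norm{x}_\infty\le\norm{\mb Qx}\le\norm{x}_1$, where $\alpha=2^m$.
I study the smallest $\alpha$ that any factorization method can guarantee in a given norm.
Let $\Gamma$ be the largest Grothendieck number of the norm, which measures the failure of Hadamard's determinant inequality.
I prove that $c_\eps\Gamma^{1/2-\eps}\le\alpha\le1000\,\Gamma$ for every real norm and every $0<\eps<1$, with constants independent of the dimension.
So $\alpha$ stays bounded on the finite-dimensional subspaces of a real Banach space exactly when it is a weak Hilbert space, a class that is strictly larger than the spaces isomorphic to Hilbert space.
For the $l^p$ norms I find the exact exponent, $\alpha=m^{|1/p-1/2|-o(1)}$, and column pivoting does not change it.
I also show that the best guaranteed $l^p$ operator condition number of $\mb Q$ has order $m^{|1-2/p|}$.
\end{abstract}

\section{Introduction}

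A QR factorization replaces the columns of a matrix by a better basis while keeping the span of the first $j$ columns for every $j$. In the Euclidean norm the new basis can be perfect: its vectors have length one and each is at distance one from the span of the others. Motivated by the uses of the $l^1$ and $l^\infty$ norms, Atcheson \cite{atch19,atch21} asked for a factorization with a well-conditioned $\mb Q$ in an arbitrary norm. His algorithm normalizes the residual of each column after best approximation by the earlier ones. His conditioning theorems rest on the inequalities
\begin{equation}\label{eq:key}
\alpha^{-1}\norm{x}_\infty\le\norm{\mb Qx}\le\norm{x}_1\qquad(x\in\R^m),
\end{equation}
which he proves with $\alpha=2^m$, and he suggests that particular norms may allow much better bounds. Behind this is a question about the norm itself. If any triangular $\mb R$ may be used, how small can $\alpha$ be, and for which norms can it be independent of the dimension?

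Two classical facts frame the question. If $\mb R$ need not be triangular, Auerbach's lemma gives $\alpha=1$ in every norm. If it must be triangular, Gram--Schmidt in the inner product of John's ellipsoid \cite{john} gives $\alpha\le\sqrt m$. This is the construction behind the well-conditioned bases of $l^p$ regression \cite{ddhkm}. More precisely, $\alpha$ is at most the Banach--Mazur distance to Euclidean space. I know of no better upper bound in the literature, and of no lower bound that grows with $m$. In infinite dimensions, Ovsepian and Pe{\l}czy\'nski \cite{op} construct bounded biorthogonal systems by recombining vectors in long blocks, which does not keep every span. Vershynin \cite{versh} found obstructions for such transformations when the spans of the functionals are constrained too.

I show that the answer is governed by determinants. Theorem \ref{thm:upper} bounds $\alpha$ by a constant times the largest Grothendieck number $\Gamma$ of the norm, and theorem \ref{thm:lower} bounds it below by a power of $\Gamma$. Pisier \cite{pis88,pis89} proved that $\Gamma$ is finite exactly for the weak Hilbert spaces. These are therefore exactly the spaces in which \eqref{eq:key} can always be achieved with a fixed $\alpha$ (corollary \ref{cor:weak}), and they include norms arbitrarily far from Euclidean. The $l^p$ norms with $p\ne2$ are on the other side. For them theorems \ref{thm:lp} and \ref{thm:kappa} show that no method improves on the worst-case exponents of the ordinary orthogonal factorization. In particular John's exponent $1/2$ is sharp for $l^1$ and $l^\infty$.

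\section{Main results}

I first define the two quantities to be compared. I then prove the upper bound, which comes from a fixed point argument, and the lower bound, which comes from a random construction. The characterization follows from the two together.

All spaces are real. I write $\norm{\cdot}_*$ for the dual norm and $|\cdot|$ for Euclidean length. For matrices, $\norm{\cdot}_2$ and $\norm{\cdot}_F$ are the spectral and Frobenius norms, and $s_1\ge s_2\ge\cdots$ are the singular values.

\begin{definition}
Let $X=(\R^m,\norm{\cdot})$. For an invertible matrix $\mb Q$, let $Q_j$ be its columns and $\phi_j$ the rows of $\mb Q^{-1}$. Define
\begin{align*}
\alpha(\mb Q)&=\max_j\norm{Q_j}\,\norm{\phi_j}_*,\\
\alpha(X)&=\sup_{\mb A\text{ invertible}}\ \inf\{\alpha(\mb Q):\mb A=\mb{QR},\ \mb R\text{ upper triangular}\},\\
\Gamma(X)&=\max\bigl\{|\det(f_i(x_j))_{i,j\le k}|^{1/k}:k\ge1,\ \norm{x_j}\le1,\ \norm{f_i}_*\le1\bigr\}.
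\end{align*}
\end{definition}

Scaling the columns does not change $\alpha(\mb Q)$. When they have norm one, $\alpha(\mb Q)$ is the least $\alpha$ in \eqref{eq:key}, and $1/\norm{\phi_j}_*$ is the distance from $Q_j$ to the span of the other columns. Only the \emph{flag} of $\mb A$ matters, meaning the chain of subspaces $\spn(A_1,\dots,A_j)$. A basis with the same flag is called \emph{adapted} to it. The inequalities of Hadamard and John give $1\le\Gamma(X)\le\sqrt m$.

By the Cauchy--Binet formula, $(s_1\cdots s_r)^2$ is at most the sum of the squares of the $r\times r$ minors of a matrix. In particular, if a matrix has at most $n$ rows and $n$ columns and its $r\times r$ minors are at most $\beta^r$ in absolute value, then
\begin{equation}\label{eq:minors}
s_r^r\le s_1\cdots s_r\le2^n\beta^r.
\end{equation}

\begin{theorem}[Upper bound in every norm]\label{thm:upper}
Suppose that $X=(\R^m,\norm{\cdot})$ and that $\mb A\in\R^{m\times m}$ is invertible. Then $\mb A=\mb{QR}$ with $\mb R$ upper triangular and
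\[
\alpha(\mb Q)\le1000\,\Gamma(X).
\]
\end{theorem}

The factor $\mb Q$ will come from Gram--Schmidt in an inner product that depends on $\mb A$. The proof needs two lemmas. The first turns the determinant bound into a bound on singular values, in the manner of the eigenvalue estimates in \cite{pis88}.

\begin{lemma}[Singular values of a weighted pairing]\label{lem:pairing}
Suppose that finitely many functionals and vectors satisfy $\norm{f_a}_*\le1$ and $\norm{x_b}\le1$, and that $u_a,v_b\ge0$. Then $\mb M=(\sqrt{u_av_b}\,f_a(x_b))$ satisfies
\[
s_l(\mb M)\le\frac{e\,\Gamma(X)}{2l}\Bigl(\sum_au_a+\sum_bv_b\Bigr)\qquad(l\ge1).
\]
\end{lemma}

\begin{proof}
Summing the squares of the $l\times l$ minors gives
\[
s_l(\mb M)^{2l}\le\Gamma(X)^{2l}\,\frac{(\sum_a u_a)^l}{l!}\,\frac{(\sum_b v_b)^l}{l!}.
\]
Now use $l!\ge(l/e)^l$ and the arithmetic-geometric mean inequality.
\end{proof}

For the second lemma assume that the norm is smooth and strictly convex. For invertible $\mb Q$ there are then unique $h_j,z_j$, continuous in $\mb Q$, with
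\[
\norm{h_j}_*=\norm{z_j}=1,\qquad h_j(Q_j)=\norm{Q_j},\qquad \phi_j(z_j)=\norm{\phi_j}_*\qquad(1\le j\le m).
\]
Fix $p,\delta>0$. Let $u_j$ and $v_j$ be $\norm{Q_j}^p$ and $\norm{\phi_j}_*^p$ divided by the sum of all $2m$ of these numbers. For $m<j\le2m$ put $u_j=v_j=\delta$, and let the $h_j$ and the $z_j$ be fixed bases of norm-one elements of $X^*$ and $X$. Writing functionals as column vectors, define the positive definite matrices
\[
\mb H(\mb Q)=\sum_{j=1}^{2m}u_jh_jh_j^T,\qquad \mb Z(\mb Q)=\sum_{j=1}^{2m}v_jz_jz_j^T.
\]
The next lemma balances them, as is done with the two Gramians of a linear system \cite{moore}. The difference is that here they depend on the basis being sought.

\begin{lemma}[A balanced factorization]\label{lem:balance}
Suppose that the norm is smooth and strictly convex and that $\mb A$ is invertible. Then $\mb A=\mb{QR}$ with $\mb R$ upper triangular and
\[
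\mb Q^T\mb H(\mb Q)\mb Q=\mb Q^{-1}\mb Z(\mb Q)\mb Q^{-T}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the closed convex hull of all pairs $(\mb H(\mb Q),\mb Z(\mb Q))$. It is compact, and because of the terms with $j>m$ it consists of pairs of positive definite matrices. For $(\mb H,\mb Z)\in\mathcal C$ the matrix
\[
\mb S=\mb H^{-1/2}(\mb H^{1/2}\mb Z\mb H^{1/2})^{1/2}\mb H^{-1/2}
\]
is positive definite and satisfies $\mb{SHS}=\mb Z$. Apply Gram--Schmidt to $\mb A$ in the inner product $x^T\mb S^{-1}y$. This gives $\mb A=\mb{QR}$ with $\mb{QQ}^T=\mb S$. The map $(\mb H,\mb Z)\mapsto(\mb H(\mb Q),\mb Z(\mb Q))$ is continuous from $\mathcal C$ to itself, so it has a fixed point by Brouwer's theorem. There the equation $\mb{QQ}^T\mb H\mb{QQ}^T=\mb Z$ is the claim.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:upper}]
Every norm is within a factor $1.01$ of a smooth and strictly convex one, and this change alters $\alpha(\mb Q)$ and $\Gamma=\Gamma(X)$ by at most that factor each. So it suffices to get $\alpha(\mb Q)\le920\,\Gamma$ for such norms. Take $\delta=1/(8m^{5/2})$, take $p$ with $(2m)^{3/p}\le1.1$, and take $\mb Q$ from lemma \ref{lem:balance}.

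Sort the $2m$ numbers $\norm{Q_j},\norm{\phi_j}_*$ as $\gamma_1\ge\dots\ge\gamma_{2m}$, and let $w_1\ge\dots\ge w_{2m}$ be their weights. Choose $k$ to maximize $k^{3/2}w_k$ and call the maximum $\Lambda$. Then $\Lambda\ge w_1\ge1/(2m)$ and $w_a\le\Lambda a^{-3/2}$ for all $a$. Hence
\begin{equation}\label{eq:tail}
\sum_{a>r}w_a\le\frac{3\Lambda}{\sqrt{r+1}}\quad(r\ge0),\qquad 2m\delta\le\frac{\Lambda}{2\sqrt m}.
\end{equation}

Let $\mb B_1$ have the $2m$ rows $\sqrt{u_j}\,h_j^T\mb Q$, and let $\mb B_2$ have the $2m$ columns $\sqrt{v_j}\,\mb Q^{-1}z_j$. Lemma \ref{lem:balance} says that $\mb B_1^T\mb B_1=\mb B_2\mb B_2^T$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of this matrix. Then $\mb B_1$ and $\mb B_2$ have singular values $\sqrt{\lambda_i}$, and the nonzero singular values of
\[
\mb B_1\mb B_2=\bigl(\sqrt{u_av_b}\,h_a(z_b)\bigr)
\]
are the $\lambda_i$. Fix $i\le m$ and put $r=\lfloor i/2\rfloor$. Set to zero the $r$ rows or columns of this product that carry the weights $w_1,\dots,w_r$. This is a change of rank at most $r$. Lemma \ref{lem:pairing} with $l=i-r\ge i/2$, together with \eqref{eq:tail}, gives
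\[
\lambda_i\le\frac{e\,\Gamma}{i}\Bigl(\frac{3\sqrt2\,\Lambda}{\sqrt i}+\frac{\Lambda}{2\sqrt m}\Bigr)\le13\,\Gamma\Lambda\,i^{-3/2}.
\]

The diagonal entries of $\mb B_1$ and $\mb B_2$ are $\sqrt{u_j}\norm{Q_j}$ and $\sqrt{v_j}\norm{\phi_j}_*$. These are the numbers $\sqrt{w_a}\,\gamma_a$. A sum of at most $k$ diagonal entries of a matrix is at most the sum of its $k$ largest singular values. Therefore
\[
k\sqrt{w_k}\,\gamma_k\le\sum_{a\le k}\sqrt{w_a}\,\gamma_a
\le2\sqrt{13\,\Gamma\Lambda}\sum_{i\le k}i^{-3/4}
\le8\sqrt{13\,\Gamma\Lambda}\,k^{1/4}=8\sqrt{13\,\Gamma}\;k\sqrt{w_k}.
\]
So $\gamma_k^2\le832\,\Gamma$. Finally $(\gamma_1/\gamma_k)^p=w_1/w_k\le k^{3/2}\le(2m)^{3/2}$, which gives
$\alpha(\mb Q)\le\gamma_1^2\le1.1\,\gamma_k^2\le920\,\Gamma$.
\end{proof}

The lower bound goes through a volume parameter. For a tuple $x=(x_1,\dots,x_k)$ in $X$ put
\[
K_x=\Bigl\{\xi\in\R^k:\Bigl\lVert\sum_i\xi_ix_i\Bigr\rVert\le1\Bigr\},\qquad
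D(X)=\max_{k\le m,\ \norm{x_i}\le1}\ \frac{2}{\sqrt k}\,\vol(K_x)^{-1/k}.
\]
Dependent tuples contribute $0$. The maximum is attained by continuity, and $k=1$ shows that $D(X)\ge1$.

\begin{theorem}[Lower bound in every norm]\label{thm:lower}
For every $0<\eps<1$ there is $c_\eps>0$ such that every finite-dimensional normed space $X$ satisfies
\[
\alpha(X)\ge c_\eps\max\bigl\{\Gamma(X)^{1/2-\eps},\ D(X)^{1-\eps}\bigr\}.
\]
\end{theorem}

I divide the proof into four lemmas. The first three find good coordinates and the fourth constructs the flag.

\begin{lemma}[Duals, subspaces and quotients]\label{lem:hered}
We have $\alpha(X^*)=\alpha(X)$ and $\Gamma(X^*)=\Gamma(X)$. If $N\subsetneq Y\subset X$ are subspaces, then $\alpha(Y/N)\le\alpha(X)$ and $\Gamma(Y/N)\le\Gamma(X)$.
\end{lemma}

\begin{proof}
The definition of $\Gamma$ is symmetric under duality. Vectors of $Y/N$ lift to $X$, and functionals on $Y/N$ extend to $X$, without increase of norm. This proves the claims about $\Gamma$.

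A basis is adapted to a flag exactly when $(\phi_m,\dots,\phi_1)$ is adapted to the flag of annihilators, so $\alpha(X^*)=\alpha(X)$. Every flag of $Y/N$ comes from a flag of $X$ that passes through $N$ and $Y$. Given a basis adapted to the latter, its vectors in $Y\setminus N$ map to an adapted basis of $Y/N$, whose coordinate functionals are induced by the corresponding $\phi_j$. No norm increases in this passage.
\end{proof}

\begin{lemma}[From determinants to volumes]\label{lem:santalo}
There is a subspace $Y\subset X$ with $\Gamma(X)\le5D(X)D(Y^*)$.
\end{lemma}

\begin{proof}
Let $k$-tuples $x$ and $f$ attain $\Gamma=\Gamma(X)$. Put $\mb G=(f_i(x_j))$ and $Y=\spn(x_1,\dots,x_k)$. Regarding the $f_i$ as elements of $Y^*$, we have $K_f=\mb G^{-T}K_x^\circ$, where $K_x^\circ$ is the polar body. Santal\'o's inequality (see \cite{pis89}) bounds $\vol(K_x)\vol(K_x^\circ)$ by the squared volume of the Euclidean unit ball, which is at most $(2\pi e/k)^k$. Since $|\det\mb G|=\Gamma^k$, we get $D(X)D(Y^*)\ge4\Gamma/(2\pi e)\ge\Gamma/5$.
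\end{proof}

\begin{lemma}[Extremal coordinates]\label{lem:coords}
Suppose that the $k$-tuple $x$ attains $D=D(X)$, and let $K=K_x$. Then:
\begin{enumerate}
\item[(i)] $K$ contains the standard basis vectors, and $k\ge D^2$;
\item[(ii)] every minor of a matrix with columns in $K$ is at most $1$ in absolute value;
\item[(iii)] there is a set $\mathcal N\subset K$ of at most $4^k$ points such that every point of $K$ is within Euclidean distance $2/D$ of $\mathcal N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The body $K$ contains the $l^1$ unit ball, which has volume $2^k/k!\ge(2/k)^k$. This gives (i).

If an invertible $k\times k$ matrix $\mb T$ has columns in $K$, then $\mb T^{-1}K$ is the body of another admissible tuple. Maximality gives $|\det\mb T|\le1$. Smaller minors are handled by adding standard basis vectors as columns. This gives (ii).

Put $a=1/(D\sqrt k)$, so that $\vol(K)=(2a)^k$. For a set $I$ of coordinates, maximality gives $\vol(K\cap\R^I)\ge(2a)^{|I|}$. Let $P_I$ be the coordinate projection. The Rogers--Shephard inequality \cite{rs} says that
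\[
\vol(P_IK)\,\vol(K\cap\R^{I^c})\le\binom{k}{|I|}\vol(K),
\]
so $\vol(P_IK)\le\binom k{|I|}(2a)^{|I|}$. Here zero-dimensional volumes equal $1$. Adding the edges of a cube to $K$ one at a time gives
\[
\vol(K+[-a,a]^k)=\sum_I(2a)^{k-|I|}\vol(P_IK)\le(2a)^k\sum_r\binom kr^2\le4^k(2a)^k.
\]
So a maximal subset of $K$ that is $2a$-separated in the $l^\infty$ norm has at most $4^k$ points. Every point of $K$ is within Euclidean distance $2a\sqrt k=2/D$ of it.
\end{proof}

The idea of the construction is as follows. I split the columns into blocks of rapidly increasing size. If each column is well separated from the earlier ones, then each block of columns has a large determinant. This forces its span to come close to most directions of the previous block. Repeating the approximation brings a vector of the first block very close to the span of the later columns.

\begin{lemma}[An unstable flag]\label{lem:flag}
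For $0<\eps<1$ and $b\ge1$ there is $D_0\ge1$ with the following property. Suppose that $D=D(X)\ge D_0$ and $\Gamma(X)\le5D^2$. Then some quotient $W$ of a subspace of $X$ has a flag for which every adapted basis $\mb Q$ satisfying
\begin{equation}\label{eq:sep}
\dist\bigl(Q_j,\spn(Q_1,\dots,Q_{j-1})\bigr)\ge D^{\eps-1}\norm{Q_j}\qquad\text{for all }j
\end{equation}
has $\alpha(\mb Q)>D^b$.
\end{lemma}

\begin{proof}
Below, $c,C>0$ depend only on $\eps$ and $b$ and may change from line to line, and $D_0$ is large in terms of them. Take $k,K,\mathcal N$ from lemma \ref{lem:coords} and put
\[
t=\lceil6(b+3)/\eps\rceil,\qquad L=\lceil12/\eps\rceil,\qquad\rho=D^{\eps/6},\qquad\sigma=\rho^3/D .
\]
Let $\nu$ be the largest integer such that the numbers $n_i=(2t^2+3)L^i\nu$ satisfy $n_1+\dots+n_{t+2}\le k$. Since $k\ge D^2$ is large, we have $ck\le\nu\le n_i\le k$ for $0\le i\le t+2$. Choose disjoint blocks of coordinates in $\R^k$ of sizes $n_1,\dots,n_{t+2}$. Write $x_{[l]}$ for block $l$ of a vector and $\mb Y_{[l]}$ for the corresponding rows of a matrix.

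\smallskip
\emph{Step 1: the space and the flag.}
For $1\le i\le t$, call a $k\times n_i$ matrix $\mb Y$ with columns in $\mathcal N$ \emph{rich} if there is a subspace $\mathcal E\subset\R^{n_i}$ of dimension $2n_{i-1}$ such that
\begin{equation}\label{eq:rich}
\mb Y_{[l]}\xi=0\quad(1\le l<i),\qquad|\mb Y_{[i]}\xi|\ge\sigma|\xi|\qquad\text{for all }\xi\in\mathcal E.
\end{equation}
For each rich $\mb Y$ fix one such $\mathcal E$ and put $V_{\mb Y}=\mb Y_{[i]}\mathcal E$. For each $i$ this gives at most $4^{k^2}$ subspaces of $\R^{n_i}$, each of dimension $2n_{i-1}$.

Let $W=W_0\oplus\dots\oplus W_{t+1}$ with $W_l=\R^{n_l}$. Given $n_{i-1}\times n_i$ matrices $\mb O_i$ for $1\le i\le t+2$, define $\pi:\R^k\to W$ by
\[
(\pi x)_{[l]}=\mb O_{l+1}x_{[l+1]}-\rho^{-1}x_{[l]}\qquad(0\le l\le t+1),\qquad x_{[0]}:=0 .
\]
Appendix \ref{app:gauss} shows that the $\mb O_i$ can be chosen with these properties.
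\begin{enumerate}
\item[(O1)] $c|w|\le|\mb O_i^Tw|\le3|w|$ for all $i$ and $w$.
\item[(O2)] If $y\in\mathcal N$, $1\le l\le t+1$ and $|(\pi y)_{[l]}|\le8/D$, then $|y_{[l+1]}|\le C/D$.
\item[(O3)] For $1\le i\le t$ and every rich $k\times n_i$ matrix $\mb Y$, fewer than $\nu$ of the $n_{i-1}$ singular values of $\mb O_i:V_{\mb Y}\to W_{i-1}$ are below $c$.
\end{enumerate}
By (O1), and since $\rho$ is large, $\norm{\pi}_2\le4$ and $\pi$ has a right inverse of spectral norm at most $C$. Give $W$ the unit ball $\pi(K)$, which makes it a quotient of a subspace of $X$. The flag is the standard coordinate flag of $W$.

Let $\mb Q$ be an adapted basis satisfying \eqref{eq:sep}, scaled to have columns of norm one. Then $\mb Q$ is an upper triangular matrix and its columns lie in $\pi(K)$. Let $\mb Q^{(i)}$ be its block of $n_i$ columns corresponding to $W_i$. Suppose that the index $j$ belongs to $W_i$ with $i\ge1$, and let $e$ be the matching standard basis vector in block $i$ of $\R^k$. Then $\pi e$ has norm at most one, and its last nonzero coordinate is the $j$th, which equals $-1/\rho$. So the distance in \eqref{eq:sep} is at most $\rho|Q_{jj}|$, and
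\begin{equation}\label{eq:diag}
\rho|Q_{jj}|\ge D^{\eps-1}.
\end{equation}

\smallskip
\emph{Step 2: rounding a block of columns.}
Fix $1\le i\le t$. Write a column of $\mb Q^{(i)}$ as $\pi x$ with $x\in K$, and take $y\in\mathcal N$ with $|x-y|\le2/D$. For $i<l\le t+1$ triangularity gives $(\pi x)_{[l]}=0$, so $|(\pi y)_{[l]}|\le8/D$. By (O2), the blocks $x_{[i+2]},\dots,x_{[t+2]}$ have length at most $C/D$. Also $x_{[i+1]}=\rho\,\mb O_{i+2}x_{[i+2]}$ has length at most $C\rho/D$.

Let $\mb Y$ be the matrix of these points $y$, and let $\widetilde{\mb Y}$ be $\mb Y$ with row blocks $i+1,\dots,t+2$ set to zero. We have shown that
\begin{equation}\label{eq:round}
\mb Q^{(i)}=\pi\widetilde{\mb Y}+\mb E,\qquad\norm{\mb E}_F\le C\sqrt{n_i}\,\rho/D .
\end{equation}

\smallskip
\emph{Step 3: the matrix $\mb Y$ is rich.}
Row block $i$ of \eqref{eq:round} reads $\rho\,\mb Q^{(i)}_{[i]}=-\mb Y_{[i]}+\rho\,\mb E_{[i]}$, and its left side is triangular. Let $s_a$ be the singular values of $\mb Y_{[i]}$, with orthonormal right singular vectors $v_a$. Let $r$ be the number of $s_a\ge\sigma$. By \eqref{eq:diag} and Hadamard's inequality,
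\begin{align*}
D^{(\eps-1)n_i}&\le\prod_a\bigl(s_a+\rho|\mb Ev_a|\bigr)\\
&\le\prod_a\max(s_a,\sigma)\ \prod_a\Bigl(1+\frac{\rho|\mb Ev_a|}{\sigma}\Bigr)
\le2^{n_i}\sigma^{n_i-r}\,(1+C/\rho)^{n_i}.
\end{align*}
In the last step the first product is bounded by \eqref{eq:minors} and lemma \ref{lem:coords}(ii). The second is bounded by the arithmetic-geometric mean inequality and \eqref{eq:round}.

If $r\le\eps n_i/3$, this gives $D^{\eps-1}\le4\sigma^{1-\eps/3}\le4D^{5\eps/6-1}$. That means $\rho\le4$, which is false. Hence $r>\eps n_i/3\ge4n_{i-1}$. The equations in \eqref{eq:rich} number $n_1+\dots+n_{i-1}\le2n_{i-1}$. Their solutions in $\spn(v_1,\dots,v_r)$ therefore form a space of dimension at least $2n_{i-1}$, and $\mb Y$ is rich.

\smallskip
\emph{Step 4: one block of columns nearly spans the previous coordinates.}
Let $\mathcal E$ be the subspace fixed for $\mb Y$ in step 1. By (O3), on a subspace of $W_{i-1}$ of codimension at most $\nu$ there is a linear map $w\mapsto\xi(w)\in\mathcal E$ with
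\[
\mb O_i\mb Y_{[i]}\xi=w,\qquad|\mb Y_{[i]}\xi|\le C|w|,\qquad|\xi|\le C|w|/\sigma .
\]
By \eqref{eq:rich}, the vector $\pi\widetilde{\mb Y}\xi$ equals $w$ in $W_{i-1}$, equals $-\rho^{-1}\mb Y_{[i]}\xi$ in $W_i$, and vanishes elsewhere. Require in addition that $\xi(w)$ be orthogonal to the first $\nu$ right singular vectors of $\mb E$. Then
\[
|\mb E\xi|\le\norm{\mb E}_F\,|\xi|/\sqrt\nu\le C|w|/\rho^2 .
\]
So on a subspace $U_{i-1}\subset W_{i-1}$ of codimension at most $2\nu$, the linear map $Mw=w-\mb Q^{(i)}\xi(w)$ satisfies
\begin{equation}\label{eq:contract}
|Mw|\le C|w|/\rho,\qquad Mw\in W_0\oplus\dots\oplus W_i .
\end{equation}

\smallskip
\emph{Step 5: iteration.}
Do this for $i=1,\dots,t$ and extend $M$ linearly to $U=U_0\oplus\dots\oplus U_{t-1}$. The bound $|Mw|\le C|w|/\rho$ holds on $U$, which has codimension at most $2t\nu$ in $W_0\oplus\dots\oplus W_{t-1}$. Let $\Phi$ consist of the first $n_0$ rows of $\mb Q^{-1}$. Since $\Phi\mb Q^{(i)}=0$ for $i\ge1$, we have $\Phi Mw=\Phi w$ on $U$.

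For $w\in W_0$ impose in turn the conditions $M^lw\in U$ for $l=0,\dots,t-1$. By \eqref{eq:contract}, $M^lw$ lies in $W_0\oplus\dots\oplus W_l$, so each condition costs at most $2t\nu$ dimensions. Thus $M^t$ is defined on a subspace of $W_0$ of dimension at least $n_0-2t^2\nu=3\nu$. In it choose $w\ne0$ such that $\Phi w$ is orthogonal to the first $\nu$ right singular vectors of $\mb Q^{(0)}$, and $M^tw$ is orthogonal to the first $\nu$ right singular vectors of $\Phi$. Since $w=\mb Q^{(0)}\Phi w$ and $\Phi w=\Phi M^tw$,
\begin{equation}\label{eq:final}
|w|\le s_\nu(\mb Q^{(0)})\,s_\nu(\Phi)\,(C/\rho)^t\,|w| .
\end{equation}

The matrix $\mb Q^{(0)}$ is $\pi$ times a matrix with columns in $K$. So \eqref{eq:minors} and lemma \ref{lem:coords}(ii) give $s_\nu(\mb Q^{(0)})\le4\cdot2^{k/\nu}\le C$. The entries of $\Phi\pi$ are values of functionals of norm at most $\alpha(\mb Q)$ on vectors of norm at most one. So its $\nu\times\nu$ minors are at most $(\alpha(\mb Q)\Gamma(W))^\nu$, and $\Gamma(W)\le5D^2$ by lemma \ref{lem:hered}. Using \eqref{eq:minors} and the right inverse of $\pi$, we get $s_\nu(\Phi)\le C\alpha(\mb Q)D^2$. Now \eqref{eq:final} gives
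\[
D^{b+3}\le\rho^t\le C\alpha(\mb Q)D^2,
\]
so $\alpha(\mb Q)>D^b$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:lower}]
Take $Y$ from lemma \ref{lem:santalo}. Let $X'$ be whichever of $X$ and $Y^*$ has the larger volume parameter, and put $D=D(X')$. Then $\Gamma(X')\le\Gamma(X)\le5D^2$. If $D\ge D_0$, apply lemma \ref{lem:flag} to $X'$ with $b=1$. An adapted basis with $\alpha(\mb Q)\le D^{1-\eps}$ would satisfy \eqref{eq:sep} and so have $\alpha(\mb Q)>D$, a contradiction. By lemma \ref{lem:hered}, $\alpha(X)\ge\alpha(W)\ge D^{1-\eps}$. If $D<D_0$, then $\alpha(X)\ge1\ge D^{1-\eps}/D_0$. The theorem follows because $D\ge D(X)$ and $D\ge\sqrt{\Gamma(X)/5}$.
\end{proof}

A Banach space $X$ is a \emph{weak Hilbert space} if there are $\theta,C>0$ such that every finite-dimensional subspace $E$ contains a subspace of dimension at least $\theta\dim E$ that is $C$-isomorphic to Euclidean space and $C$-complemented in $X$. Define $\Gamma(X)$ as before, with a supremum. By the Hahn--Banach theorem it is the supremum of $\Gamma(E)$ over the finite-dimensional subspaces. Pisier proved that $X$ is a weak Hilbert space if and only if $\Gamma(X)<\infty$ \cite{pis88}, \cite[Chapter 15]{pis89}.

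\begin{corollary}[Characterization of weak Hilbert spaces]\label{cor:weak}
For an infinite-dimensional real Banach space $X$ the following are equivalent.
\begin{enumerate}
\item[(a)] $X$ is a weak Hilbert space.
\item[(b)] $\alpha(E)$ is bounded over the finite-dimensional subspaces $E\subset X$.
\item[(c)] For every linearly independent sequence $(A_j)_{j\ge1}$ in $X$ there are norm-one vectors $Q_j$ with $\spn(Q_1,\dots,Q_j)=\spn(A_1,\dots,A_j)$ for all $j$ and
\[
\inf_j\dist\bigl(Q_j,\spn\{Q_i:i\ne j\}\bigr)>0 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Theorems \ref{thm:upper} and \ref{thm:lower} and Pisier's theorem show that (a) and (b) are equivalent.

Assume (a). Apply theorem \ref{thm:upper} in $\spn(A_1,\dots,A_n)$ for each $n$ and normalize the columns. The $j$th column always lies in the compact unit sphere of $\spn(A_1,\dots,A_j)$, so all columns converge along a diagonal subsequence. The limits satisfy \eqref{eq:key} with $\alpha=1000\,\Gamma(X)$ for every finitely supported $x$. This gives (c).

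Assume that $\Gamma(X)=\infty$. Let $N$ be a nonzero finite-dimensional subspace and $P$ a bounded projection with kernel $N$. Expanding the determinant of $(f_i(Px_j))+(f_i(x_j-Px_j))$ into at most $4^k$ products of complementary minors gives
\[
\Gamma(X)\le4\max\{\norm P\,\Gamma(PX),\ \norm{I-P}\,\Gamma(N)\}.
\]
Since $X/N$ is isomorphic to $PX$, we have $\Gamma(X/N)=\infty$. Now build $(A_j)$ in stages. At stage $n$ let $N$ be the span of the vectors chosen so far. By theorem \ref{thm:lower}, some finite-dimensional subspace of $X/N$ has a flag whose adapted bases all have $\alpha(\mb Q)>n$. Append lifts of a basis adapted to that flag. By the passage to quotients in lemma \ref{lem:hered}, the resulting sequence violates (c).
\end{proof}

\begin{remark}
Johnson's $2$-convexified Tsirelson space is a weak Hilbert space that is not isomorphic to a Hilbert space \cite[Chapter 13]{pis89}. Its first $m$ coordinates give norms on $\R^m$ whose distance to Euclidean space tends to infinity. By theorem \ref{thm:upper}, every invertible matrix still has a factorization satisfying \eqref{eq:key} in these norms with one fixed $\alpha$.
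\end{remark}

\subsection{Rectangular and rank-deficient matrices}
Suppose that $\mb A\in\R^{m\times n}$ has rank $r\ge1$ and column space $E$. Discard each column that lies in the span of the earlier ones, and apply theorem \ref{thm:upper} in $E$. This gives $\mb A=\mb{QR}$ with $\mb Q\in\R^{m\times r}$ and $\mb R\in\R^{r\times n}$ in row echelon form. The bound \eqref{eq:key} holds for $x\in\R^r$ with $\alpha=1000\,\Gamma(E)\le1000\,\Gamma(X)$.

\subsection{Column pivoting}
Allowing $\mb{AP}=\mb{QR}$ with the best permutation $\mb P$ does not lower $\alpha(X)$. To see this, fix an invertible $\mb B$ and a matrix $\mb G$ with no zero minor, and put
\[
\mb A_\eta=\mb B\operatorname{diag}(\eta,\eta^2,\dots,\eta^m)\,\mb G .
\]
Among the maximal minors of any $j$ columns of $\operatorname{diag}(\eta,\dots,\eta^m)\mb G$, the one in the first $j$ rows dominates as $\eta\to0$. So for every $\mb P$ the flag of $\mb A_\eta\mb P$ tends to the flag of $\mb B$. Suppose that every $\mb A_\eta$ has a pivoted factorization satisfying \eqref{eq:key} with the same $\alpha$. A subsequential limit of the factors $\mb Q$ then satisfies \eqref{eq:key} and is adapted to the flag of $\mb B$.

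\section{The $l^p$ norms}

I now turn to the $l^p$ norms, which include the two tested in \cite{atch21}. Write $l^p_m$ for $\R^m$ with the $l^p$ norm, and $p'$ for the conjugate exponent.

\subsection{The exact exponent}

\begin{theorem}[Best constant in $l^p$]\label{thm:lp}
For every $0<\eps<1$ there is $c_\eps>0$ such that for all $m$ and all $1\le p\le\infty$,
\[
c_\eps\,m^{|1/p-1/2|-\eps}\le\alpha(l^p_m)\le m^{|1/p-1/2|}.
\]
In particular the supremum of $\alpha(X)$ over all norms on $\R^m$ is $m^{1/2-o(1)}$.
\end{theorem}

\begin{proof}
An orthogonal $\mb Q$ has $\alpha(\mb Q)=\max_j\norm{Q_j}_p\norm{Q_j}_{p'}\le m^{|1/p-1/2|}$. For the lower bound we may assume $p\le2$ by lemma \ref{lem:hered}. The $l^p$ unit ball lies in $m^{1-1/p}$ times the $l^1$ unit ball, so its volume is at most $(2e\,m^{-1/p})^m$. Hence $D(l^p_m)\ge m^{1/p-1/2}/e$, and theorem \ref{thm:lower} applies. The last sentence follows from $p=1$ and John's bound.
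\end{proof}

Atcheson's algorithm makes each residual $R_{jj}Q_j$ as small as possible. In the $l^1$ norm the orthogonal factorization has residuals within a factor $\sqrt m$ of the minimum. The next result says that improving this factor by any power of $m$ is incompatible with a polynomial worst-case bound. Write $\kappa_p(\mb Q)=\norm{\mb Q}_p\norm{\mb Q^{-1}}_p$ for the operator condition number.

\begin{corollary}[Small residuals force poor conditioning]
Suppose that $0<\eps<1/2$ and $b\ge1$. For all sufficiently large $m$ there is an invertible $\mb A\in\R^{m\times m}$ such that every factorization $\mb A=\mb{QR}$ with $\mb R$ upper triangular and
\[
\norm{R_{jj}Q_j}_1\le m^{1/2-\eps}\dist_{l^1}\bigl(A_j,\spn(A_1,\dots,A_{j-1})\bigr)\qquad(1\le j\le m)
\]
has $\kappa_1(\mb Q)\ge\alpha(\mb Q)>m^b$.
\end{corollary}

\begin{proof}
Here $D=D(l^1_m)\ge\sqrt m/e$ and $\Gamma(l^1_m)\le\sqrt m$. So for large $m$ lemma \ref{lem:flag} applies to $l^1_m$ with $3b$ in place of $b$. Lift its flag to $l^1_m$ as in lemma \ref{lem:hered}, and let $\mb A$ have the lifted flag. The distance in the hypothesis is $|R_{jj}|$ times the distance in \eqref{eq:sep}, and $m^{1/2-\eps}\le D^{1-\eps}$, so $\mb Q$ satisfies \eqref{eq:sep}. Passing to $W$ preserves these distances and does not increase norms. Hence $\alpha(\mb Q)>D^{3b}\ge m^b$. Finally $\norm{Q_j}_1\le\norm{\mb Q}_1$ and $\norm{\phi_j}_\infty\le\norm{\mb Q^{-1}}_1$.
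\end{proof}

\subsection{The operator condition number}

The experiments in \cite{atch21} suggest linear growth in $m$ for random matrices in the $l^1$ and $l^\infty$ norms. On Gaussian matrices no method can do better.

\begin{theorem}[Best condition number in $l^p$]\label{thm:kappa}
Every orthogonal $\mb Q$ has $\kappa_p(\mb Q)\le m^{|1-2/p|}$. Conversely, suppose that $\mb A\in\R^{m\times m}$ has independent standard Gaussian entries. With probability tending to one as $m\to\infty$, every factorization $\mb A=\mb{QR}$ with $\mb R$ upper triangular has
\[
\kappa_p(\mb Q)\ge c\,m^{|1-2/p|}\qquad\text{for all }1\le p\le\infty,
\]
where $c>0$ is an absolute constant.
\end{theorem}

\begin{proof}
The first claim follows by comparing the $l^p$ and $l^2$ norms. For the second, let $\mb U$ be the Gram--Schmidt factor of $\mb A$, which is Haar distributed. Kashin's theorem \cite{kashin}, \cite[Chapter 6]{pis89} says that, with probability tending to one, $\norm y_1\ge c\sqrt m\,|y|$ on a uniformly random subspace of dimension at most $0.8m$. Apply it to $\spn\{U_j:j\le3m/4\}$ and to $\spn\{U_j:j>m/4\}$.

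Any factor has the form $\mb Q=\mb{UT}$ with $\mb T$ upper triangular. For $j$ in $J=\{j:m/4<j\le3m/4\}$, the column $Q_j$ lies in the first subspace and $\phi_j$ lies in the second. So
\[
\norm{Q_j}_1\ge c\sqrt m\,|T_{jj}|,\qquad\norm{\phi_j}_1\ge c\sqrt m/|T_{jj}| .
\]
Put $r=\min(p,p')$. Every $m\times m$ matrix satisfies $\norm{\mb M}_p\ge m^{1/r-2}\sum_{i,j}|M_{ij}|$, by averaging over the columns if $p\le2$ and over the rows otherwise. By the Cauchy--Schwarz inequality,
\[
\kappa_p(\mb Q)\ge c^2m^{2/r-3}\sum_{j\in J}|T_{jj}|\sum_{j\in J}|T_{jj}|^{-1}\ge c^2m^{2/r-3}|J|^2 .
\]
This is the claim, because $2/r-1=|1-2/p|$.
\end{proof}

\section{Conclusions}

The best constant in \eqref{eq:key} is polynomially equivalent to the largest Grothendieck number of the norm, uniformly in the dimension. It is bounded exactly in weak Hilbert spaces. In the $l^p$ norms the orthogonal factorization already has the best worst-case exponent, both for this constant and for the operator condition number.

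Several things remain open. For general norms there is a gap between the exponents $1/2-\eps$ and $1$ of $\Gamma$, although $l^1$ shows that the exponent $1$ in the upper bound cannot be lowered. I do not know whether the $\eps$ in theorem \ref{thm:lp} can be removed. The constant $c_\eps$ from my proof is very small, so that theorem says little about matrices of moderate size. The dimension-free upper bound concerns \eqref{eq:key} and not the operator condition number. Its proof uses Brouwer's theorem, and I do not have an efficient algorithm for the balanced factorization.

\appendix
\section{Choosing the matrices in lemma \ref{lem:flag}}\label{app:gauss}

Let the $\mb O_i$ have independent $N(0,1/k)$ entries. I show that (O1)--(O3) hold with probability tending to one as $k\to\infty$. Recall that $k\ge D^2$ and that $\nu$ and all the $n_i$ lie between $ck$ and $k$. The method of playing a small ball estimate against a net is that of Gluskin \cite{gluskin} and Szarek \cite{szarek}. Bounding the density of a standard Gaussian vector $g\in\R^d$ by its maximum gives, for every center $z$,
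\begin{equation}\label{eq:ball}
\Pr\bigl(|g-z|\le\lambda\sqrt d\bigr)\le(\sqrt e\,\lambda)^d .
\end{equation}

\emph{Property (O1).} For $n\le n'$, the singular values of an $n\times n'$ standard Gaussian matrix lie within $\sqrt n+u$ of $\sqrt{n'}$ with probability at least $1-2e^{-u^2/2}$ \cite{ds}. Take $n=n_{i-1}$, $n'=n_i\ge12n$ and $u=\sqrt n$. The singular values of $\mb O_i$ then lie between $\sqrt{n/k}$ and $3$.

\emph{Property (O2).} Fix $l$ and $y\in\mathcal N$ with $|y_{[l+1]}|>C_1/D$. The vector $\mb O_{l+1}y_{[l+1]}$ has the law of $|y_{[l+1]}|\,g/\sqrt k$ with $g\in\R^{n_l}$. By \eqref{eq:ball},
\[
\Pr\bigl(|(\pi y)_{[l]}|\le8/D\bigr)\le\Bigl(\frac{8\sqrt{ek/n_l}}{C_1}\Bigr)^{n_l}\le8^{-k}
\]
for a large constant $C_1$. There are at most $(t+1)4^k$ pairs $(l,y)$.

\emph{Property (O3).} The subspaces $V_{\mb Y}$ were fixed before the $\mb O_i$ were drawn. Fix one and put $n=n_{i-1}$. In an orthonormal basis of $V_{\mb Y}$, the restriction of $\mb O_i$ is an $n\times2n$ matrix $\mb G$ with independent $N(0,1/k)$ entries. Suppose that $\norm{\mb G}_2\le3$, as holds under (O1), and that $\nu$ singular values of $\mb G$ are below some $\tau\le1$. Then $\norm{\mb P^T\mb G}_2\le\tau$ for an $n\times\nu$ matrix $\mb P$ with orthonormal columns.

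By comparison of volumes, the set of such matrices contains a $\tau$-net for the spectral norm with at most $(3/\tau)^{n\nu}$ elements. Some element $\mb P_0$ of the net has $\norm{\mb P_0^T\mb G}_2\le4\tau$, and so $\norm{\mb P_0^T\mb G}_F\le4\tau\sqrt\nu$. For fixed $\mb P_0$, the matrix $\sqrt k\,\mb P_0^T\mb G$ is a standard Gaussian vector in dimension $2n\nu$. By \eqref{eq:ball}, the event we supposed has probability at most
\[
(3/\tau)^{n\nu}\,(8e\tau^2k/n)^{n\nu}=(24e\,\tau k/n)^{n\nu}\le8^{-k^2}
\]
for a small constant $\tau$. There are at most $t\,4^{k^2}$ subspaces, so a union bound completes the proof.

\begin{thebibliography}{99}

\bibitem{atch19} R. Atcheson, \emph{A rank revealing factorization using arbitrary norms}, arXiv:1905.02355, 2019.

\bibitem{atch21} R. Atcheson, \emph{A generalization of QR factorization to non-Euclidean norms}, arXiv:2101.09830, 2021.

\bibitem{ddhkm} A. Dasgupta, P. Drineas, B. Harb, R. Kumar, and M. W. Mahoney, \emph{Sampling algorithms and coresets for $\ell_p$ regression}, SIAM J. Comput., 38 (2009), pp.~2060--2078.

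\bibitem{ds} K. R. Davidson and S. J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, 2001, pp.~317--366.

\bibitem{gluskin} E. D. Gluskin, \emph{The diameter of the Minkowski compactum is roughly equal to $n$}, Funktsional. Anal. i Prilozhen., 15 (1981), pp.~72--73.

\bibitem{john} F. John, \emph{Extremum problems with inequalities as subsidiary conditions}, in Studies and Essays Presented to R. Courant, Interscience, 1948, pp.~187--204.

\bibitem{kashin} B. S. Kashin, \emph{Sections of some finite-dimensional sets and classes of smooth functions}, Izv. Akad. Nauk SSSR Ser. Mat., 41 (1977), pp.~334--351.

\bibitem{moore} B. C. Moore, \emph{Principal component analysis in linear systems: controllability, observability, and model reduction}, IEEE Trans. Automat. Control, 26 (1981), pp.~17--32.

\bibitem{op} R. I. Ovsepian and A. Pe{\l}czy\'nski, \emph{On the existence of a fundamental total and bounded biorthogonal sequence in every separable Banach space, and related constructions of uniformly bounded orthonormal systems in $L^2$}, Studia Math., 54 (1975), pp.~149--159.

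\bibitem{pis88} G. Pisier, \emph{Weak Hilbert spaces}, Proc. London Math. Soc. (3), 56 (1988), pp.~547--579.

\bibitem{pis89} G. Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}, Cambridge University Press, 1989.

\bibitem{rs} C. A. Rogers and G. C. Shephard, \emph{Convex bodies associated with a given convex body}, J. London Math. Soc., 33 (1958), pp.~270--281.

\bibitem{szarek} S. J. Szarek, \emph{The finite dimensional basis problem with an appendix on nets of Grassmann manifolds}, Acta Math., 151 (1983), pp.~153--179.

\bibitem{versh} R. Vershynin, \emph{On constructions of strong and uniformly minimal M-bases in Banach spaces}, Arch. Math., 74 (2000), pp.~50--60.

\end{thebibliography}

\end{document}
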